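# How Fast Does Sparse Recovery Fail Above Capacity?

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the exact strong converse exponent of noisy compressive sensing. At a fixed rate above capacity, the best power-constrained measurement matrix recovers a binary $k$-sparse source with probability $e^{-kF+o(k)}$, where $F$ is an explicit function of the rate and the signal-to-noise ratio. The converse holds for all i.i.d. amplitudes of the same power. For adaptively chosen measurements we also determine the capacity, including its leading constant, and prove a matching strong converse.**

## I. Introduction

A strong converse shows that recovery from too few samples fails with probability tending to one. Mitliagkas and Vishwanath [1] gave such a statement for compressive sensing. Let $P_c$ be the probability of recovering the support of a $k$-sparse source $S\in\mathbb R^p$, with covariance at most $Q$, from $n$ samples $Y=XS+W$. Put

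$$R=\log\binom pk,\qquad C_{cs}=\tfrac12\log|I+XQX^\top|. \tag{1}$$

For $R>C_{cs}$, Theorem 1 of [1] bounds $P_c$ by an expression with leading term $nA_{cs}/(R-C_{cs})^2$. At a fixed rate above capacity this is of order $1/n$. The matrix must be chosen in advance, and capacity is identified only up to a constant factor.

Weak converses based on Fano's inequality appear in [2], [3], and sharp constants for fixed $k$ in [4]. Strong converses and sharp thresholds for i.i.d. random matrices are developed in [5], [6], [7]. A strong converse for estimation error is given in [8]. These works do not determine the success probability of the best matrix above capacity.

For adaptive measurements, [9] recovers nonnegative sources from $2k\log_2(p/k)$ samples with energy about $20\log k$ per coordinate. Energy about $2\log k$ is necessary for small expected Hamming loss [10], and [11] gives a weak converse for the number of samples. For the related problem of approximating arbitrary vectors, $O(k\log\log(p/k))$ samples suffice [12] and $\Omega(k+\log\log p)$ are necessary [13].

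Our results are the following.

- For every fixed matrix, $P_c\le\exp\{-2k(1-C_{cs}/R)_+^2+o(k)\}$. A non-asymptotic bound covers smaller gaps $R-C_{cs}$ (Theorem 1).
- Under a power constraint, we find the exact exponent of $P_c$, optimized over all matrices and decoders, for every $k\to\infty$ with $k=o(p)$. This is the main result (Theorem 2).
- For adaptive measurements, we find the sharp sample threshold when $\log(p/k)\gg\log\log p$. If also $k\gg\log\log p$, we find the exact exponent below that threshold (Theorems 3 and 4).

Section II gives background. Sections III and IV treat fixed and adaptive measurements, and Section V concludes. The proofs are in the Appendix.

### A. Notation

Logarithms are natural. Throughout, $L=\log(p/k)$, so that $kL\le R\le k(L+1)$. The $j$th column of $X$ is $X_j$, and $\|X\|_F$ is its Frobenius norm. We write $|\cdot|$ for a determinant or a cardinality, and $H$ and $h$ for entropy and differential entropy. "With high probability" (w.h.p.) means with probability tending to one.

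## II. Strong Bounds: Background

For a memoryless channel, the probability of correct decoding above capacity decays exponentially in the block length, with a known exponent [14], [15]. Compressive sensing is closer to a multiple-access channel with $k$ users, each of whom picks one column. Conditioning on correct decoding makes the users dependent. For a fixed number of users this dependence is removed by wringing [16]. Lemma 1 below plays that role when $k$ grows.

We use three published facts.

- **(F1)** Suppose $D(\tilde\nu\|\nu)\le\Delta$. If $\nu$ is a product of $k$ measures, some coupling of $\tilde\nu$ and $\nu$ has mean Hamming distance at most $\sqrt{k\Delta/2}$ [17]. If $\nu$ is standard Gaussian, some coupling has mean squared distance at most $2\Delta$ [18].
- **(F2)** If $W$ is standard Gaussian, $\Gamma\succeq0$ and $x>0$, then $\Pr(\operatorname{tr}\Gamma-W^\top\Gamma W>x)\le\exp(-x^2/(4\operatorname{tr}\Gamma^2))$ [19].
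- **(F3)** Each entry of a real matrix can be rounded to its floor or ceiling so that every initial sum of every row and column changes by less than one [20].

## III. Class 1: Fixed Measurement Matrices

### A. Problem Setting

We observe $Y=XS+W$, where $X$ is a known $n\times p$ matrix and $W\sim\mathcal N(0,I)$. The support $T$ of $S$ is a uniform $k$-subset of $\{1,\dots,p\}$. The nonzero values are i.i.d., independent of $T$, with second moment at most one. The source is *binary* if these values all equal one. A decoder succeeds if it outputs $T$.

### B. Analysis

The first result uses the same quantities as [1].

**Theorem 1:** *The following hold for any matrix and any decoder.*

*(a) If $k\to\infty$ and $p/k\to\infty$, then*

$$P_c\le\exp\Big\{-2k\big(1-C_{cs}/R\big)_+^2+o(k)\Big\}.$$

*(b) If $|S_j|\le1$ for all $j$, then for all $n,k,p$,*

$$P_c\le\exp\Big\{-\frac{(R-C_{cs}-3)_+^2}{28(n+k\Lambda^2)}\Big\},\qquad \Lambda=\log\big(4p\sqrt{2kn}\,(1+\|X\|_F)\big).$$

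For example, let $k\le n$, and let $p$ and $\|X\|_F$ be polynomial in $n$. At the gap $R-C_{cs}=n^{1/2+\alpha}$ considered in [1], part (b) replaces the bound $O(n^{-2\alpha})$ by $\exp(-n^{2\alpha-o(1)})$.

Next, impose the signal-to-noise ratio constraint

$$\frac kp\|X\|_F^2\le ns. \tag{2}$$

We may take $Q=(k/p)I$, and then $C_{cs}\le\frac n2\log(1+s)$. Let $P_c^*$ be the supremum of $P_c$ over all decoders and all matrices satisfying (2). Define

$$F(\rho,s)=\max_{0\le\lambda\le1}\int_0^1\log\Big(1-\lambda+\lambda\,\frac{2\rho e^{2\rho x}}{s}\Big)\,dx. \tag{3}$$

**Theorem 2:** *Fix $\rho,s>0$. Let $k\to\infty$, $p/k\to\infty$ and $R/n\to\rho$. For every source of Section III-A,*

$$P_c^*\le e^{-kF(\rho,s)+o(k)}.$$

*For the binary source,*

$$\lim\,-\frac1k\log P_c^*=F(\rho,s).$$

The integral in (3) is concave in $\lambda$. Its derivative at zero shows that $F>0$ exactly when $\rho>\frac12\log(1+s)$. Its derivative at one shows that

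$$F(\rho,s)=\rho+\log(2\rho/s)\qquad\text{when } s\le 4\rho^2/(1-e^{-2\rho}).$$

The decay is exponential in $k$, although $n/k\to\infty$. A designer can give the columns unequal powers and gamble that the support lands on strong ones. The best gamble aims at the exponential power profile used in sparse superposition codes [21]. The maximization in (3) is the dual form of a minimum divergence under a mean constraint, as in [22].

Theorem 2 also shows that when $k=o(\log n)$, no bound of order $1/n$ holds uniformly over matrices. The inequality in [1] therefore needs a restriction in that range. Our proofs do not use it.

## IV. Class 2: Adaptive Measurements

### A. Problem Setting

Each row of $X$ may now depend on earlier samples and on private randomness. As in [9], every realization must satisfy

$$\|X\|_F^2\le\mathcal E=p\gamma.$$

The source is binary. The converses extend to i.i.d. values with $|S_j|\le1$: draw a value for every coordinate, reveal these values, and absorb them into the columns.

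### B. Analysis

Let $N_n$ be the number of heads before the $n$th tail, for a coin with heads probability $1/3$.

**Theorem 3:** *Every adaptive scheme satisfies*

$$\log P_c\le-R+\frac n2\log\Big(1+\frac{\mathcal E}n\Big)+\frac k2, \tag{4}$$

$$\log P_c\le-R+\mathbb E[\min(k,N_n)]\log(1+3k^2\mathcal E)+n\log3, \tag{5}$$

$$P_c\le2\exp\Big\{-\Big(\sqrt{\log k}-\sqrt{\mathcal E/(2(p-k))}\Big)_+^2\Big\}. \tag{6}$$

Bounds (4) and (6) are strong forms of converses in [11] and [10]. Bound (5) accounts for the time needed to learn where the energy should be placed. For $k=1$, that effect was identified up to constants in [13].

By (6), if $k\to\infty$, $k=o(p)$ and $\gamma\le(2-\epsilon)\log k$, then $P_c\to0$ for every $n$. Above this energy level, (4) and (5) give the exact threshold. Put $u=\log\gamma$ and $\ell=\log(1+L/u)$, and define

$$n_0=\min_{0<\alpha<1}\frac{\ell-k\log(1-\alpha)}{\log(1+\alpha/2)},\qquad n^*=\frac{L}{L+u}\,n_0. \tag{7}$$

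Let $P_c^{\rm ad}$ be the supremum of $P_c$ over adaptive schemes.

**Theorem 4:** *Fix $\epsilon\in(0,1)$ and let $p\to\infty$. Suppose that $L/\log\log p\to\infty$, $\gamma\to\infty$, $\gamma\ge(2+\epsilon)\log k$ and $n^*\to\infty$.*

*(a) If $n\ge(1+\epsilon)n^*$, then $P_c^{\rm ad}\to1$.*

*(b) If $n\le(1-\epsilon)n^*$, then $P_c^{\rm ad}\to0$.*

*(c) If $k/\log\log p\to\infty$ and $n/n^*\to\theta\in(0,1)$, then $\log P_c^{\rm ad}\sim-(1-\theta)R$.*

For $k\gg\log\log p$, the threshold is

$$n^*\sim\frac{2k\log(p/k)}{\log(\mathcal E/k)}.$$

The capacity is thus $\frac12\log(\mathcal E/k)$ per sample, compared with at most $\frac12\log(1+k\gamma/n)$ for a fixed matrix. If also $\gamma=(p/k)^{o(1)}$, then $n^*\sim2k$. At the other extreme, $k=o(\ell)$ gives $n^*\sim\ell/\log(3/2)$.

## V. Conclusion

For binary sources, compressive sensing has an exact strong converse exponent with fixed matrices and an exact capacity with feedback. The converses also apply to real amplitudes, but we prove their tightness only for the binary source. The matrix completion and model selection bounds of [1] are not addressed.

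## VI. Appendix

In all converse proofs we may assume that the scheme is deterministic and outputs a $k$-set.

### A. Proof of Theorem 1(a) & the Converse in Theorem 2

Draw i.i.d. pairs $(J_i,V_i)$, $i\le k$, with $J_i$ a uniform index and $V_i$ an independent source value. Let $Y=\sum_iV_iX_{J_i}+W$, and let $\mathcal C$ be the event that the decoder outputs $\{J_1,\dots,J_k\}$.

The indices are distinct with probability at least $(1-k/p)^k=e^{-o(k)}$. Conditioned on this, we have the original model. Hence $P_c\le e^{o(k)}\Pr(\mathcal C)$.

Let $Z_i=V_iX_{J_i}-\mathbb E[V_iX_{J_i}]$ and $G=k\,\mathbb EZ_1Z_1^\top$. Suppose $V_1$ has mean $a$ and variance $b$, and put $\Pi=I-\mathbf 1\mathbf 1^\top/p$. Then

$$G=\tfrac kpX(bI+a^2\Pi)X^\top,\qquad \operatorname{Cov}(S)=\tfrac kp\big(bI+\tfrac{p-k}{p-1}a^2\Pi\big).$$

Consequently,

$$\log|I+G|\le(2+o(1))C_{cs},\qquad \operatorname{tr}G\le\tfrac kp\|X\|_F^2. \tag{8}$$

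Call an event *negligible* if its probability is $e^{-\omega(k)}$.

**Lemma 1:** *Fix $K>0$ and $\epsilon\in(0,1)$. Let $\Sigma\succeq I$ be deterministic, with $G\preceq K\Sigma$ and $\log|\Sigma|\le KkL$. Put $\Gamma=I-\Sigma^{-1}$ and $\xi_i=Z_i^\top\Sigma^{-1}Z_i$. The event that $\mathcal C$ occurs and some $A\subseteq\{1,\dots,k\}$ satisfies*

$$\log|\Sigma|-\operatorname{tr}\Gamma+\sum_{i\in A}\xi_i\le2(|A|-\epsilon k)L \tag{9}$$

*is negligible, uniformly in $X$ and $\Sigma$.*

*Proof:* Write $\langle x,y\rangle=x^\top\Sigma^{-1}y$, with norm $\|\cdot\|_*$, and let $\eta=\epsilon/4$. Note that $\operatorname{tr}\Gamma^2\le\operatorname{tr}\Gamma\le\log|\Sigma|$. There are only $2^k$ sets $A$, so we may fix one.

Scan $A$ in order, keeping a running sum $U$ that starts at zero. Reject $i$ if both $\|U\|_*^2\le4kL$ and $\langle U,Z_i\rangle>\eta L$. Otherwise accept $i$ and add $Z_i$ to $U$.

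Given the past, $\mathbb E\langle U,Z_i\rangle^2\le K\|U\|_*^2/k$. The conditional probability of rejection is therefore at most $4K/(\eta^2L)$. More than $\eta k$ rejections occur with probability at most

$$2^k\big(4K/(\eta^2L)\big)^{\eta k},$$

which is negligible because $L\to\infty$.

If (9) holds, then $\sum_A\xi_i\le2kL$. By induction along the scan,

$$\|U\|_*^2\le\sum_{i\in A}\xi_i+2\eta kL\le4kL.$$

Thus, outside a negligible event, (9) yields a set $A'$ whose sum $U=\sum_{i\in A'}Z_i$ satisfies

$$\log|\Sigma|-\operatorname{tr}\Gamma+\|U\|_*^2\le2|A'|L-4\eta kL. \tag{10}$$

At the cost of another factor $2^k$, it suffices to bound the probability of $\mathcal C$ and (10) for a fixed set $A'$.

Condition on the pairs outside $A'$. Observing $Y$ is then equivalent to observing $Y'=U+W$. The likelihood ratio $\mathcal L$ of $\mathcal N(U,I)$ to $\mathcal N(0,\Sigma)$, evaluated at $Y'$, satisfies

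$$2\log\mathcal L=\log|\Sigma|+\|U\|_*^2+2\langle U,W\rangle-W^\top\Gamma W.$$

Given any $U$ satisfying (10), $\langle U,W\rangle$ is centered Gaussian with variance at most $2kL$. Together with (F2), this gives

$$2\langle U,W\rangle+\operatorname{tr}\Gamma-W^\top\Gamma W\le2\eta kL$$

except with probability $e^{-\Omega(kL)}$. When this inequality and (10) hold, $\mathcal L\le e^{|A'|L-\eta kL}$.

If $Y'$ were drawn independently from $\mathcal N(0,\Sigma)$, the output would contain all $J_i$, $i\in A'$, with probability $(k/p)^{|A'|}=e^{-|A'|L}$. A change of measure bounds the remaining probability by $e^{-\eta kL}$, which is negligible. ∎

*Proof of Theorem 1(a):* We may assume $C_{cs}\le R$. Apply the lemma with $\Sigma=I+G$, and consider $A=\{i:\xi_i\le2L\}$. Outside a negligible event, $\mathcal C$ implies

$$\sum_{i=1}^k\min(\xi_i,2L)>\operatorname{tr}\Gamma+2(1-\epsilon)kL-\log|\Sigma|.$$

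The summands are independent and lie in $[0,2L]$. Their total mean is at most $\operatorname{tr}(\Sigma^{-1}G)=\operatorname{tr}\Gamma$. By Hoeffding's inequality and (8), the displayed event has probability at most

$$\exp\{-2k(1-C_{cs}/R-\epsilon-o(1))_+^2\}.$$

Let $\epsilon\to0$. ∎

*Proof of the converse in Theorem 2:* Put $c_i=k\|Z_i\|^2/n$. These variables are i.i.d., with mean at most $s$ by (2) and (8).

For each $m\le k$, apply the lemma with $\Sigma=v(I+\epsilon G)$, where $v=e^{2\rho m/k}$. Here $G\preceq\Sigma/\epsilon$, and

$$\log|\Sigma|\le n\log v+\epsilon ns,\qquad \operatorname{tr}\Gamma\ge n(1-1/v),\qquad \xi_i\le\frac{nc_i}{vk}.$$

Outside a negligible event, $\mathcal C$ therefore implies, for all $m$ and all $A$ of size $m$,

$$\log v+\epsilon s-1+\frac1v+\frac1{vk}\sum_{i\in A}c_i>2\rho\Big(\frac mk-\epsilon\Big)-o(1).$$

Order the powers as $c_{(1)}\le\dots\le c_{(k)}$, and let $b_i=k(e^{2\rho i/k}-e^{2\rho(i-1)/k})$. Since $\log v=2\rho m/k$, for large $p$ we obtain

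$$\sum_{i\le m}(b_i-c_{(i)})\le O(\epsilon)k\qquad\text{for every }m\le k.$$

Fix $\lambda\in[0,1)$ and let $\phi(c)=\log(1-\lambda+\lambda c/s)$. The numbers $\phi'(c_{(i)})$ are nonnegative, nonincreasing and at most $\phi'(0)$. Concavity and summation by parts give

$$\sum_i\big(\phi(b_i)-\phi(c_{(i)})\big)\le\sum_i\phi'(c_{(i)})(b_i-c_{(i)})\le O(\epsilon)\phi'(0)k.$$

By Jensen's inequality, $\sum_i\phi(b_i)\ge k\int_0^1\phi(2\rho e^{2\rho x})\,dx$. By independence, $\mathbb E\exp\sum_i\phi(c_i)\le1$. Markov's inequality now yields

$$\Pr(\mathcal C)\le\exp\Big\{-k\int_0^1\phi(2\rho e^{2\rho x})\,dx+O(\epsilon)\phi'(0)k\Big\}+e^{-\omega(k)}.$$

Let $\epsilon\to0$ and take the supremum over $\lambda<1$. By continuity this supremum is $F(\rho,s)$. ∎

### B. Proof of Achievability in Theorem 2

*The matrix.* Fix $\rho'>\rho$, $0<s'<s$ and an integer $M>2\rho'$. Put

$$\sigma_i^2=(1-2\rho'/M)^{-i},\qquad c_i=2\rho'\sigma_i^2,\qquad 1\le i\le M.$$

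Then $\sigma_i^2=1+(c_1+\dots+c_i)/M$. Let $\lambda\in[0,1]$ maximize

$$F_M(\lambda)=\frac1M\sum_i\log(1-\lambda+\lambda c_i/s'),$$

and set $f_i=1/[M(1-\lambda+\lambda c_i/s')]$. Optimality of $\lambda$ gives

$$\sum_if_i=1-\lambda F_M'(\lambda)\le1,\qquad \sum_i\frac{f_ic_i}{s'}=1+(1-\lambda)F_M'(\lambda)\le1.$$

Form $M$ classes of columns. Class $i$ has $\lfloor f_ip\rfloor$ columns with i.i.d. $\mathcal N(0,c_i/k)$ entries, and all other columns are zero. Constraint (2) holds w.h.p.

Fix integers $k_i=k/M+O(1)$ with sum $k$. The support has exactly $k_i$ elements in each class $i$ with probability

$$\prod_i\binom{\lfloor f_ip\rfloor}{k_i}\Big/\binom pk=e^{-kF_M(\lambda)+o(k)}.$$

Condition on such a support.

*The decoder.* We use successive thresholding, as in [21]. Let $Y^{(i)}$ be $W$ plus the active columns in classes $1,\dots,i$. Its entries are i.i.d. Gaussian with variance $\sigma_i^2+o(1)$. For $j$ in class $i$, set

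$$\zeta_j=\sqrt{k/c_i}\;X_j^\top Y^{(i)}/\|Y^{(i)}\|.$$

If $j\notin T$, then $\zeta_j$ is standard Gaussian. If $j\in T$, then given $Y^{(i)}$ it is Gaussian with variance at most one and mean

$$\sqrt{\frac{c_i}{k}}\,\frac{\|Y^{(i)}\|}{\sigma_i^2+o(1)}=(1+o(1))\sqrt{\frac{2L\rho'}{\rho}}\;\frac{\|Y^{(i)}\|}{\sigma_i\sqrt n}.$$

Fix $1<\tau<\sqrt{\rho'/\rho}$. Let $\mathcal D$ be the set of indices misclassified by the rule $\zeta_j>\tau\sqrt{2L}$. The expected number of false alarms is at most $ke^{-(\tau^2-1)L}$. By Gaussian and chi-squared tail bounds, the expected number of misses is at most $k(e^{-\Omega(L)}+e^{-\Omega(n)})$. So for some constant $\kappa>0$, w.h.p. $|\mathcal D|\le d:=ke^{-\kappa L}$.

The decoder guesses $\mathcal D$ uniformly among the sets of size at most $d$. There are at most $(ep/d)^d=e^{o(k)}$ such sets. Starting from $Y^{(M)}=Y$, it thresholds class $M$, reverses its decisions on the guessed set, subtracts the selected columns, and continues downward. A correct guess gives exact recovery.

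By averaging, some matrix satisfying (2) has $P_c\ge e^{-kF_M(\lambda)-o(k)}$. Finally let $M\to\infty$, $\rho'\downarrow\rho$ and $s'\uparrow s$. The function $F_M$ converges to the integral in (3), uniformly on $[0,1]$. ∎

### C. Proof of Theorem 1(b)

We condition on success, following the change-of-measure method of [23]. Take the optimal decoder, so that $\Delta:=\log(1/P_c)\le R\le k\Lambda$.

Generate $S$ from independent pairs $\omega_i=(J_i,V_i)$, where now $J_i$ is uniform on $\{i,\dots,p\}$. Compose the transpositions $\pi=(1\,J_1)\circ\dots\circ(k\,J_k)$ and put $S_{\pi(i)}=V_i$. Changing one pair changes at most three coordinates of $S$.

Let $(\tilde\omega,\tilde W)$ have the law of $(\omega,W)$ given success. Its divergence from the original law is $\Delta$. Apply (F1) to $\tilde\omega$, and independently to $\tilde W$ given $\tilde\omega$. This gives a coupling with

$$\mathbb E\|\tilde S-S\|_0\le3\sqrt{k\Delta/2},\qquad r^2:=\mathbb E\|\tilde W-W\|^2\le2\Delta.$$

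Since $\tilde Y$ determines $\tilde T$, the chain rule for divergence gives

$$h(\tilde Y)\ge H(\tilde T)+h(\tilde W|\tilde\omega)\ge R-\Delta+\tfrac n2\log2\pi+\tfrac12(\sqrt n-r)^2.$$

Let $\Xi$ be $\tilde S-S$, rounded toward zero to multiples of $1/[\sqrt{2kn}(1+\|X\|_F)]$. Each coordinate has at most $e^\Lambda/p$ nonzero values. Hence $\sum_z e^{-\Lambda\|z\|_0}\le e$, where $z$ ranges over the possible values of $\Xi$. It follows that

$$H(\Xi)\le1+3\Lambda\sqrt{k\Delta/2}.$$

The root mean square distance between $\tilde Y-X\Xi$ and $Y$ is at most $r+n^{-1/2}$. Bound the entropy of $\tilde Y-X\Xi$ by its cross-entropy against $\mathcal N(\mathbb EY,I+XQX^\top)$. This gives

$$h(\tilde Y)\le H(\Xi)+C_{cs}+\tfrac n2\log2\pi+\tfrac12(\sqrt n+r+n^{-1/2})^2.$$

Combine the two entropy bounds, and use $\Delta\le\Lambda\sqrt{k\Delta}$ and Cauchy–Schwarz:

$$R-C_{cs}-3\le\Delta+3\Lambda\sqrt{k\Delta/2}+3\sqrt{2n\Delta}\le\sqrt{28\Delta(n+k\Lambda^2)}.\qquad∎$$

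### D. Proof of Theorem 3

*Proof of (4):* We use a Gaussian mixture, as in [24]. Let $p_z(y)$ be the output density for input $z\in\mathbb R^p$, and let $q$ be its average over $z\sim\mathcal N(0,I)$. For fixed $y$ the matrix $X=X(y)$ is fixed, so

$$q(y)=(2\pi)^{-n/2}|I+XX^\top|^{-1/2}\exp\Big\{-\tfrac12\min_z\big(\|y-Xz\|^2+\|z\|^2\big)\Big\}.$$

Since $|I+XX^\top|\le(1+\mathcal E/n)^n$, every binary $k$-sparse $z$ satisfies

$$p_z(y)\le e^{k/2}(1+\mathcal E/n)^{n/2}q(y).$$

Integrate over the disjoint decoding regions and average over $z$.

*Proof of (5):* For $j\le k$, let $M(n,j)$ be the supremum of $\sum_{|T|=j}\Pr_T(\text{success})$. The supremum is over ground sets of size at most $p$ and $n$-step schemes whose rows each have squared norm at most $\mathcal E$. Clearly $M(0,j)\le1$ and $M(n,0)\le1$.

Fix $\tau>0$. At most $\mathcal E/\tau^2$ entries of the first row exceed $\tau$ in magnitude. Supports containing one specified such coordinate contribute at most $M(n,j-1)$, because the effect of a known coordinate can be simulated.

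For all other supports, the first sample has mean in $[-k\tau,k\tau]$. The pointwise supremum of the corresponding Gaussian densities has integral at most $1+k\tau$. Given the first sample, the rest is an $(n-1)$-step scheme. Thus

$$M(n,j)\le\frac{\mathcal E}{\tau^2}M(n,j-1)+(1+k\tau)M(n-1,j). \tag{11}$$

Let $A=1+3k^2\mathcal E$ and $\mu(n,j)=\mathbb E\min(j,N_n)$. We show by induction that $M(n,j)\le3^nA^{\mu(n,j)}$. Conditioning on the first toss gives

$$3\mu(n,j)=1+\mu(n,j-1)+2\mu(n-1,j).$$

With $\Delta=\mu(n,j)-\mu(n-1,j)\ge0$, this says that $\mu(n,j-1)=\mu(n,j)+2\Delta-1$. Taking $\tau=A^\Delta/k$ in (11) gives

$$\frac{M(n,j)}{3^nA^{\mu(n,j)}}\le\frac{k^2\mathcal E}A+\frac{1+A^{-\Delta}}3\le1.$$

Now (5) follows from $P_c\le e^{-R}M(n,k)$.

*Proof of (6):* Run the scheme on supports $T'$ of size $k+1$. For each $T'$, the events $\{\hat T=T'\setminus\{j\}\}$, $j\in T'$, are disjoint. Hence the average of $\Pr_{T\cup\{j\}}(\hat T=T)$ over $k$-sets $T$ and $j\notin T$ is at most $1/(k+1)$.

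Under $\Pr_T$, the likelihood ratio of $T\cup\{j\}$ to $T$ is $\exp\sum_t(X_{tj}W_t-X_{tj}^2/2)$. Let $\bar x_t$ be the average of $X_{tj}$ over $j\notin T$. Put $Z=\sum_t\bar x_tW_t$ and $\bar\gamma=\mathcal E/(p-k)$. Jensen's inequality over $j$ gives

$$\mathbb E\big[\mathbf 1\{\hat T=T\}\,e^{Z-\bar\gamma/2}\big]\le1/k.$$

Given $T$, the $\bar x_t$ are predictable and $\sum_t\bar x_t^2\le\bar\gamma$. So for $z\ge0$, $\Pr(Z<-z)\le e^{-z^2/(2\bar\gamma)}$, and

$$P_c\le e^{z+\bar\gamma/2}/k+e^{-z^2/(2\bar\gamma)}.$$

If $\bar\gamma<2\log k$, take $z=\sqrt{2\bar\gamma\log k}-\bar\gamma$. Otherwise (6) is trivial. ∎

### E. Proof of Theorem 4

We pass to subsequences whenever we separate cases. Define

$$\psi(x)=\sup_{0\le\alpha<1}\{x\log(1+\alpha/2)+k\log(1-\alpha)\}.$$

This function is convex and vanishes on $[0,2k]$. For $x\ge2k$,

$$\psi(x)=x\log\frac{3x}{2(x+k)}+k\log\frac{3k}{x+k},\qquad \psi'(x)=\log\frac{3x}{2(x+k)}. \tag{12}$$

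By (7), $\psi(n_0)=\ell$ and $2k\le n_0=O(k+\ell)$. If $\ell=o(k)$, then $n_0\sim2k$.

**Part (b).** First let $\ell=o(k)$ and $n\sim\theta n^*$, with $\theta\in(0,1)$. Then $n\sim2\theta kL/(L+u)$ and $\log(1+\mathcal E/n)\sim L+u$. By (4),

$$\log P_c\le-(1-\theta-o(1))R. \tag{13}$$

Since $P_c^{\rm ad}$ is nondecreasing in $n$, this settles the first case.

Otherwise $k=O(\ell)$, and $n^*\to\infty$ forces $\ell\to\infty$. Replace $n$ by $\max(n,2k)$. Then $n=O(\ell)$ and, by convexity, $\psi(n)\le(1-\epsilon)\ell$. The standard entropy bound on a binomial coefficient gives

$$k-\mathbb E\min(k,N_n)\ge\Pr(N_n=k-1)=\binom{n+k-2}{k-1}\frac{2^n}{3^{n+k-1}}\ge\frac{e^{-\psi(n)}}{(n+k+1)^3}.$$

For large $p$ this is at least $e^{-(1-\epsilon/2)\ell}$. Also,

$$ue^\ell=L+u\le\log(1+3k^2\mathcal E)\le L+u+O(\log2k).$$

So (5) gives $\log P_c\le O(u\ell^2)-ue^{\epsilon\ell/2}\to-\infty$.

**Part (a).** Write $m=n^*$ and $n_1=\lceil(1+\epsilon/2)m\rceil$, and let $u/L\to\sigma\in[0,\infty]$. Every scheme below stops if it would exceed either budget, so it suffices to meet the budgets w.h.p.

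We use one elementary bound. For a matrix with $t$ rows and i.i.d. $\mathcal N(0,v)$ entries, least squares prefers $c'$ to the true vector $c$ with probability at most

$$\mathbb Ee^{-\|X(c-c')\|^2/8}=(1+v\|c-c'\|^2/4)^{-t/2}. \tag{14}$$

*The case $\sigma=\infty$.* Here $n_1\sim(2+\epsilon)kL/u=o(k)$. Use a single Gaussian matrix with $v=\gamma/(2n_1)$. A competitor with $d$ wrong indices wins with probability at most $(1+d\gamma/(4n_1))^{-n_1/2}$. Choose $\eta>0$ with $(1-\eta)(1+\epsilon/2)>1$, and put $d_0=k\gamma^{-\eta}$.

- Competitors with $d>d_0$ contribute at most $e^{R-(1-\eta)n_1u/2}=o(1)$.
- There are at most $(e^2kp/d_0^2)^{d_0}=e^{o(n_1)}$ competitors with $4n_1/\gamma\le d\le d_0$. Each contributes at most $2^{-n_1/2}$.
- The rest contribute at most $\sum_{d\ge1}(kp)^de^{-d\gamma/16}=o(1)$, since $\gamma/\log p\to\infty$.

From now on $\sigma<\infty$. Then $k=O(m)$ and $m=O(k+\log\log p)$.

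*Step 1: Screening.* This step adapts distilled sensing [25]. For a constant $\kappa>0$, it uses $o(m)$ samples and energy at most $(1-\kappa)\mathcal E$. It produces w.h.p. a set $\mathcal V\supseteq T$ of size at most $v$, where

$$k\le v=o(p),\qquad v\log m=o(\mathcal E). \tag{15}$$

Choose $\kappa$ so small that $g=(1-2\kappa)\gamma$ satisfies $(1-\kappa)^2g/2\ge\log k+\kappa\gamma$. Fix a large integer $K$.

A *level-$i$ test* acts on a set $\mathcal V$ containing at most $j\le k$ support elements. It divides $\mathcal V$ into $Kj$ nearly equal blocks and measures each block with constant weight $\sqrt{2^ig}$. It keeps the blocks whose output exceeds $\kappa\sqrt{2^ig}$. Its energy is $2^ig|\mathcal V|$.

The test loses a support element with probability at most $e^{-\kappa2^i\gamma}$. By Markov's inequality, it keeps more than $j$ unoccupied blocks with probability at most $Ke^{-\kappa^22^ig/2}$. These bounds sum to $o(1)$ over $i\ge0$. When neither failure occurs, at most $2|\mathcal V|/K+2j$ coordinates remain.

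If $k\le\sqrt m$, then $m=O(\log\log p)$. Apply levels $i=0,\dots,\lceil\log\log m\rceil$ with $j=k$, using $o(m)$ samples. Before level $i$, at most $(2/K)^ip+4k$ coordinates remain. The total energy is at most $gp/(1-4/K)+o(\mathcal E)$, and the final size is $o(p/\log m)$. A large constant $K$ gives the claim.

If $k>\sqrt m$, then $\log m\le\gamma$, so $v=o(p)$ suffices. Divide the coordinates into $Kk$ nearly equal buckets, and let $c$ be the vector of their support counts. Take $\lceil k/K\rceil$ samples whose weights are constant on buckets and i.i.d. $\mathcal N(0,A/k)$.

There are at most $2^{(K+1)k}$ count vectors. By (14), for a large constant $A=A(K)$, the least squares estimate among them satisfies $\|\hat c-c\|^2\le k/K^2$ w.h.p. The expected energy is at most $Ap=o(\mathcal E)$.

Keep the at most $k$ buckets on which $\hat c$ is positive. The others contain at most $j=\lceil k/K^2\rceil$ support elements, so apply a level-0 test to their union. In total we use $O(k/K+K)$ samples and keep at most $3p/K+3k$ coordinates. Letting $K\to\infty$ slowly gives (15).

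*Step 2: Isolation.* A *query* is a vector $z\in\mathbb Z^p$, with *cost* $\|z\|^2$. We implement it by the row $Dz$, where $D=4\sqrt{\log m}$. Rounding recovers $z^\top S$ except with probability $2m^{-2}$. We may therefore treat all of our $O(m)$ queries as exact.

Fix $K$. Divide $\mathcal V$ at random into $\lceil k/K\rceil$ nearly equal cells, each of size at most $2Kv/k$, and query their counts. Call a cell *heavy* if its count exceeds $K^2$. Each support element shares its cell with at most $K$ others on average. Hence heavy cells contain at most $k/K$ support elements on average.

To *split* a cell with count at least two, query a uniformly random subset of it, and discard any unoccupied part. This increases the number of occupied cells with probability at least $1/2$. Isolating $c$ elements therefore takes at most $2c$ splits on average.

Perform the splits inside heavy cells one per query. Perform the others $K$ at a time, in distinct cells, using the weights $1,(K^2+1),\dots,(K^2+1)^{K-1}$. When fewer than $K$ such cells need splitting, at most $K^3$ of their elements remain to be isolated, and we finish with single splits.

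The expected number of queries is $O(k/K+K^3)$, and their expected cost is $O_K(v)$. Let $K\to\infty$ slowly. By Markov's inequality and (15), this step uses $o(m)$ samples and energy $o(\mathcal E)$ w.h.p. It leaves $k$ disjoint cells, each containing exactly one support element. Their coordinates can be labeled by $B$-bit strings, where

$$k2^B\le p,\qquad k2^BD^2=o(\mathcal E). \tag{16}$$

*Step 3: Simultaneous search.* As in [12], a smaller candidate set can afford larger weights. We run all $k$ searches together, giving them disjoint binary digits of each answer.

Fix $r>0$, and define $N_j^r$ like $N_j$ with heads probability $r/(1+r)$. Let

$$\phi_i(t)=\Pr(N^r_{n_1-t}<i),\qquad \delta=\phi_k(0).$$

Our choice of $r$ below gives $\delta\to0$, so assume $\delta\le1/2$. We have $\phi_0=0$ and $\phi_i(n_1)=1$ for $i\ge1$. Conditioning on the first toss gives

$$\phi_i(t)-\phi_i(t-1)=r\big(\phi_i(t-1)-\phi_{i-1}(t-1)\big).$$

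For $1\le i\le k$ and $1\le t\le n_1$, put $g_{it}=B(\phi_i(t)-\phi_i(t-1))/(1-\delta)\ge0$. Telescoping in each index gives

$$\sum_tg_{it}\ge B,\qquad \sum_{j\le i}g_{jt}\le r\Big(\sum_{t'<t}g_{it'}+2B\delta\Big).$$

Round $(g_{it})$ to integers $(a_{it})$ by (F3). Every row sum is still at least $B$, so truncate each row when its sum reaches $B$. Let $b_{it}=\sum_{t'<t}a_{it'}$ and $A_{it}=\sum_{j\le i}a_{jt}$. Whenever $a_{it}\ge1$,

$$A_{it}\le r(b_{it}+1+2B\delta)+1.$$

Before query $t$, we know the first $b_{it}$ bits of the support element in cell $i$. Give each coordinate with that prefix the weight $2^{A_{i-1,t}}$ times the integer formed by its next $a_{it}$ bits. All other weights are zero. The binary expansion of the answer reveals the next $a_{it}$ bits for every $i$. After $n_1$ queries, $T$ is known.

A pair $(i,t)$ with $a_{it}\ge1$ costs at most $2^{B-b_{it}+2A_{it}}$. For fixed $i$, these pairs have distinct values of $b_{it}$. The total energy is therefore at most

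$$4^{1+r}D^2k\,2^{B+4rB\delta}\sum_{b=0}^{B-1}2^{(2r-1)b}. \tag{17}$$

It remains to choose $r$ so that $\delta\to0$ and (17) is $o(\mathcal E)$.

If $\sigma>0$, then $k\to\infty$ and $m\sim2k/(1+\sigma)$. Choose $r$ with $1<2r<1+\sigma<2r(1+\epsilon/2)$. The variable $N^r_{n_1}$ is a sum of $n_1$ i.i.d. variables of mean $r$, so $\delta\to0$ by the law of large numbers. Since $D^2=O(\log p)=e^{o(L)}$, (17) is at most $ke^{(2r+o(1))L}$. This is $o(\mathcal E)$ because $\mathcal E=ke^{(1+\sigma+o(1))L}$.

If $\sigma=0$, then $m\sim n_0$. Choose $r<1/2$ with $2r(1+\epsilon/2)>1$. For $0\le\alpha<1$,

$$\mathbb E(1-\alpha)^{N^r_{n_1}}=(1+r\alpha)^{-n_1}\le(1+\alpha/2)^{-2rn_1}.$$

Chernoff's bound and (12) give $\delta\le e^{-\psi(2rn_1)}\le e^{-\ell-cm}$ for a constant $c>0$. Hence $L\delta\le ue^{-cm}$, and (17) is

$$O\big(D^2k2^B\exp(2ue^{-cm})\big).$$

If $u\le e^{cm}$, this is $o(\mathcal E)$ by (16). Otherwise $m=O(\log u)$, and it is at most $pe^{o(u)}=o(\mathcal E)$. This proves (a).

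**Part (c).** Here $\ell=O(\log\log p)=o(k)$, so the upper bound is (13).

For the lower bound, fix $0<\theta'<\theta$ and spend all the energy on the first $p'=\lceil ke^{\theta'L}\rceil$ coordinates. They contain $T$ with probability

$$\binom{p'}k\Big/\binom pk=e^{-(1-\theta'+o(1))R}.$$

The smaller problem satisfies the hypotheses of the theorem and has the same value of $L+u$. Its threshold is therefore $(\theta'+o(1))n^*$, and by (a) it is solved w.h.p. Let $\theta'\uparrow\theta$. ∎

## References

[1] I. Mitliagkas and S. Vishwanath, "Is 'capacity' defined for source recovery & learning problems?"

[2] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," IEEE Trans. Inf. Theory, 2009.

[3] S. Aeron, V. Saligrama and M. Zhao, "Information theoretic bounds for compressed sensing," IEEE Trans. Inf. Theory, 2010.

[4] Y. Jin, Y.-H. Kim and B. D. Rao, "Support recovery of sparse signals," arXiv:1003.0888.

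[5] V. Y. F. Tan and G. Atia, "Strong impossibility results for sparse signal processing," IEEE Signal Process. Lett., 2014.

[6] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," arXiv:1501.07440.

[7] G. Reeves, J. Xu and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046.

[8] R. Venkataramanan and O. Johnson, "A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation," arXiv:1706.04410.

[9] M. L. Malloy and R. D. Nowak, "Near-optimal adaptive compressed sensing," arXiv:1306.6239.

[10] R. M. Castro, "Adaptive sensing performance lower bounds for sparse signal detection and support estimation," arXiv:1206.0648.

[11] C. Aksoylar and V. Saligrama, "Information-theoretic bounds for adaptive sparse recovery," arXiv:1402.5731.

[12] P. Indyk, E. Price and D. P. Woodruff, "On the power of adaptivity in sparse recovery," FOCS, 2011.

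[13] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," arXiv:1205.3518.

[14] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," IEEE Trans. Inf. Theory, 1973.

[15] G. Dueck and J. Körner, "Reliability function of a discrete memoryless channel at rates above capacity," IEEE Trans. Inf. Theory, 1979.

[16] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," J. Combin. Inform. System Sci., 1982.

[17] K. Marton, "Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration," Ann. Probab., 1996.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," Geom. Funct. Anal., 1996.

[19] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," Ann. Statist., 2000.

[20] B. Doerr, T. Friedrich, C. Klein and R. Osbild, "Unbiased matrix rounding," SWAT, 2006.

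[21] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," IEEE Trans. Inf. Theory, 2014.

[22] J. Honda and A. Takemura, "An asymptotically optimal bandit algorithm for bounded support models," COLT, 2010.

[23] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," IEEE Trans. Inf. Theory, 2020.

[24] S. M. Kakade and A. Y. Ng, "Online bounds for Bayesian algorithms," NIPS, 2004.

[25] J. Haupt, R. M. Castro and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," IEEE Trans. Inf. Theory, 2011.
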